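# Four Is the Optimal Ratio for Randomized Two-Pass Fair k-Center in Small Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center, every point belongs to a protected group from a set $\Gamma$, and every cluster must contain each group in a prescribed range of proportions. Bera, Das, Galhotra, and Kale gave a two-pass streaming $(7+\varepsilon)$-approximation with constant additive violation in general metrics. We determine how far this ratio can be lowered by randomized algorithms whose space is polynomial in $k$, $|\Gamma|$, $1/\varepsilon$, and the logarithms of the input size $n$ and the aspect ratio. The answer is 4.

Every two-pass algorithm with ratio below 4 needs $\Omega(\sqrt n/\log^3 n)$ bits, already for two groups and $k=\Theta(\log n)$. Conversely, we give a randomized two-pass $(4+\varepsilon)$-approximation with additive violation 2 in the stated space. Its computation between the passes takes time exponential in $k$. A polynomial-time variant has ratio $5+\varepsilon$.

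**KEYWORDS:** fairness, $k$-center clustering, streaming, lower bounds

## 1 INTRODUCTION

When a clustering determines the prices or services that people are offered, an unbalanced cluster can disadvantage a whole demographic group. Chierichetti et al. [6] therefore proposed to constrain the composition of each cluster. Later work allowed many groups, each with its own bounds on its share [1, 2, 4]. For the $k$-center objective, a 3-approximation with constant additive violation is known when the whole input fits in memory [4].

A fair clustering is not determined by its centers, so a streaming algorithm must also report the assignment. Bera, Das, Galhotra, and Kale [3] do this in two passes. The first builds a summary, and the second labels the points. Their ratio is $7+\varepsilon$ and their space is $O(k|\Gamma|\varepsilon^{-1}\log\Delta)$, where $\Delta$ is the aspect ratio. Ceccarello et al. [5] obtain $3+\varepsilon$ with space exponential in the doubling dimension, and Wu et al. [17] study the distributed setting. We know of no improvement on $7+\varepsilon$ for two passes in general metrics with space polynomial in $k$.

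The closest lower bounds concern other settings: fair clustering in sliding windows [8], deterministic streaming for chromatic clustering [11], and distributed $k$-center without fairness [7]. None of them excludes a two-pass algorithm that matches the offline ratio 3.

**Our Contributions.** We show that two passes cannot beat ratio 4 in small space.

**Theorem 1.1.** *For infinitely many $n$, there are $k=\Theta(\log n)$ and a fixed metric space with $O(\log^2 n)$-bit point names for which the following holds. Consider streams of $n$ red and blue points, where at least half of each cluster must be red. Suppose a randomized two-pass algorithm outputs, with probability at least $2/3$, at most $k$ clusters with approximation ratio below 4 and additive violation at most $\sqrt n/\log^2 n$. Then it uses $\Omega(\sqrt n/\log^3 n)$ bits.*

The algorithm may know the metric, use unlimited time, encode its memory arbitrarily, and write labels whenever it likes. It need not name any centers. Our second result matches the ratio.

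**Theorem 1.2.** *There is a randomized two-pass algorithm for fair $k$-center with disjoint groups in general metrics that uses $\mathrm{poly}(k,|\Gamma|,\varepsilon^{-1},\log n,\log\Delta)$ space. With probability at least $9/10$, it outputs a $(4+\varepsilon)$-approximation with at most $k$ centers and additive violation at most 2. Its time between the passes is a polynomial in these parameters raised to the power $k$. A polynomial-time variant has the same guarantees with ratio $5+\varepsilon$.*

The polynomial in Theorem 1.2 has high degree, so the algorithm of [3] remains far lighter. Theorem 1.1 does not exclude a smaller ratio in space exponential in $k$.

**High Level Idea.** The hard stream begins with a path that has too many blue points. The surplus can be pushed to either end, but only one end can absorb it cheaply. The direction must be chosen at the start of the second pass. We hide the correct end in two ways. The useful red points are concealed among equidistant points, a device also used in [7]. The center that joins them is one of exponentially many candidates. The information argument follows the chained index problem of Cormode et al. [9].

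For the algorithm, take the net of [3], with the optimal radius scaled to 1. The net point that covers the *first* point of an optimal cluster is within distance 4 of the entire cluster, and it is already stored when the other points arrive. Counting points by their sets of nearby centers, as in [13], would thus give ratio 4 with $2^k$ counters per group. Samples take less space, but their errors far exceed a constant violation.

We therefore forget a point only after seeing evidence of many earlier points that could compensate for misplacing it. This yields an exactly fair solution with enough slack to survive the sampling errors. Our sampling levels are inspired by [14, 15]. Planning an online assignment from a sample appears in [16].

## 2 DEFINITIONS AND PRELIMINARIES

Let $\mathcal X$ be a set of $n$ points, possibly co-located, in a metric $d$. Each point has one *color* in $\Gamma$. For $K\subseteq\mathcal X$, let $K_\ell$ be its points of color $\ell$. We write $[m]=\{1,\dots,m\}$.

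**Definition 2.1. (Violation).** Given bounds $\alpha_\ell\le\beta_\ell$, a set $K$ has *violation at most $\lambda$* if $\alpha_\ell|K|-\lambda\le|K_\ell|\le\beta_\ell|K|+\lambda$ for all $\ell$. It is *fair* if this holds with $\lambda=0$.

**Problem 2.2. (Fair $k$-center).** Find $C\subseteq\mathcal X$ with $|C|\le k$ and $\phi:\mathcal X\to C$ such that every cluster $\phi^{-1}(c)$ is fair and the cost $\max_x d(x,\phi(x))$ is minimum.

We assume feasibility and denote the optimum by $OPT_f$. As in [3], a center need not be assigned to itself. A disjoint union of fair sets is fair.

**The Streaming Model.** The stream is fixed in advance and has the same order in both passes. The algorithm knows $n$, as well as lower and upper bounds on the nonzero distances, whose ratio is $\Delta$.

Our algorithm stores points and numbers, and compares only points that it currently holds. It names the center of each point on reading that point in the second pass.

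The lower bound allows more. The algorithm has $S$ bits of memory and free random bits. At any time it may write a pair (stream index, label in $[k]$) to a write-only output, once per index. Each label class is then given its best center in $\mathcal X$.

We use three standard facts.

**Fact 2.3 (cf. [4]).** *Partition $\mathcal X$ into monochromatic parts $P$. Let $z_{P,c}\ge0$ satisfy $\sum_c z_{P,c}=|P|$, and suppose each center receives a fractionally fair mixture. In polynomial time, each $z_{P,c}$ can be rounded up or down so that these sums are preserved and the violation is at most 2.*

Indeed, $z$ is a flow from parts to (color, center) pairs to centers to a sink. Flow integrality rounds all arc values at once. Each cluster size and each color count in a cluster then changes by less than 1.

**Fact 2.4 ([10, 12]).** *Let $f$ be monotone and submodular on $V$, with $f(\emptyset)=0$. Let $b\ge0$ satisfy $\sum_{c\in Q}b_c\le f(Q)$ for all $Q\subseteq V$. Then there is a distribution on at most $|V|+1$ orderings $\pi$ of $V$ such that*
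$$\mathbb E\,[f(\pi_c\cup\{c\})-f(\pi_c)]\ge b_c\quad\text{for all }c\in V,$$
*where $\pi_c$ is the set of elements preceding $c$. For rational data it can be found in polynomial time.*

**Fact 2.5.** *Let $Z_1,\dots,Z_L$ be independent, and let $F$ be a function of them with at most $2^S$ values. Let $\delta(p,v)$ be the total variation distance between the law of $F$ and its law given $Z_p=v$. For uniform $p\in[L]$, we have $\mathbb E\,\delta(p,Z_p)\le\sqrt{S/L}$.*

This follows from $\sum_p I(F;Z_p)\le S$ and the inequalities of Pinsker and Jensen.

## 3 A LOWER BOUND FOR TWO PASSES

In this section we prove Theorem 1.1. For a large integer $r$, set
$$L=2^r,\qquad t=512\cdot60r,\qquad B=60rL,\qquad k=2t+15.$$

Fix sets $T_1,\dots,T_L\subseteq[t]$ of size $60r$ whose pairwise intersections have size at most $r$. To obtain them, identify $[t]$ with $[60r]\times[512]$ and view each word in $[512]^{60r}$ as a subset. A given word agrees in $r$ or more places with at most a fraction $\binom{60r}{r}512^{-r}<2^{-r}$ of all words. Greedy selection therefore finds $L$ suitable words.

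### 3.1 The hard instances

**The metric.** A *key* is a string $y\in[L]^{t+1}$. Start with the *spine*, a path $v_{-10},\dots,v_{10}$. For each sign $\sigma\in\{-,+\}$, add the following vertices. Edges have length 1 unless stated otherwise.

- For $i\in[t]$, there is a vertex $x^\sigma(i,y)$ for every key $y$ and for $y=\bot$. Any two of these with the same $i$ are joined by an edge of length 2.
- For $i\in[t]$ and $w\in[L]^i$, there is a *hub* $h^\sigma(w)$ with a pendant *anchor*. The hub is also adjacent to $x^\sigma(i,\bot)$ and to every $x^\sigma(i,y)$ with $y_{<i}=w_{<i}$ and $y_i\ne w_i$.
- For $w\in[L]^t$, there is a *tail*, namely a path $v_{10\sigma},\,v_{11\sigma}(w),\,v_{12\sigma}(w)$.
- For each key $y$, there is a *connector* $x^\sigma(t+1,y)$. It is adjacent to $v_{12\sigma}(y_{\le t})$ and to $x^\sigma(i,y)$ for all $i\in T_{y_{t+1}}$.

*Side $\sigma$* consists of these vertices and the $v_p$ with $\sigma p\ge4$. Finally, add one isolated vertex, which serves as both $x^+(t+1,\bot)$ and $x^-(t+1,\bot)$. The metric is the shortest-path distance truncated at 20. Distances are integers, and vertices have $O(r^2)$-bit names.

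**The input.** One side is declared *open* and the other *closed*. Choose a uniform secret key $s$ and let $T=T_{s_{t+1}}$.

For each $\sigma$, $i\in[t+1]$, and $p\in[L]$, independently draw an *entry* $Z^\sigma_{i,p}$. It is $\bot$ with probability $1/2$, and otherwise it is a uniform key with prefix $(s_{<i},p)$. Then *overwrite* the entries with $p=s_i$:
$$Z^\sigma_{i,s_i}:=\begin{cases}s&\text{if $\sigma$ is open and }i\in T\cup\{t+1\},\\ \bot&\text{otherwise.}\end{cases}$$

The stream has three parts.

1. Each spine vertex $v_p$ receives $B$ points, blue for even $p$ and red for odd $p$. These $21B$ points arrive in uniformly random order.
2. There follow $2(t+1)$ *stages* $(i,\sigma)$, in order of increasing $i$. For $p=1,\dots,L$, stage $(i,\sigma)$ places red points at $x^\sigma(i,Z^\sigma_{i,p})$. It places $L$ points there if $i\le t$, and one point if $i=t+1$.
3. For each $\sigma$ and $i\in[t]$, the hub $h^\sigma(s_{\le i})$ receives one red point. Its anchor receives $L^2-L$ blue points if $i\in T$, and $L^2$ blue points otherwise. Also, $v_{11\sigma}(s_{\le t})$ receives $B$ red points and $v_{12\sigma}(s_{\le t})$ receives $B$ blue points.

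The length $n=\Theta(rL^2)$ is fixed. Only the overwriting depends on which side is open.

A vertex is *occupied* if it receives a point. The spine and the two occupied tails form the *main path*, with positions $-12,\dots,12$. For $i\in[t]$, let $V_i^\sigma$ consist of all vertices $x^\sigma(i,\cdot)$, all hubs $h^\sigma(w)$ with $w\in[L]^i$, and their anchors. The input points in $V_i^\sigma$ form *block $i$* of side $\sigma$.

**Lemma 3.1.** *Every such input has $OPT_f\le1$.*

*Proof.* Let $\sigma$ be the open side. Each of the following clusters has radius at most 1 and at least as many red points as blue points.

- Each of the $2t$ occupied hubs serves its block, except for any points at $x^\sigma(i,s)$.
- The connector $x^\sigma(t+1,s)$ serves itself, the $|T|L=B$ red points just excluded, and the $B$ blue points at position $12\sigma$.
- The other 24 positions of the main path form 12 adjacent pairs. The pair containing position $-12\sigma$ is centered there and also takes the connectors of the closed side.
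- A point at position $12\sigma$ serves the remaining connectors of the open side.
- The points at the isolated vertex form one cluster.

There are at most $2t+15=k$ clusters. □

### 3.2 A good clustering reveals the open side

Call an output *good* if its cost is at most 3 and its violation is at most $L/k$. We first identify the short distances.

**Claim 3.2.**

*(a) Every input point within distance 3 of an occupied anchor belongs to that anchor's block.*

*(b) Suppose an input point outside block $i$ of the closed side is within distance 3 of a point of that block. Then it lies at a closed-side connector whose key $y$ satisfies $y_{t+1}\ne s_{t+1}$ and $i\in T_{y_{t+1}}$.*

*Proof.* We omit the side from the notation. Let $b(y)$ be the first index at which the key $y$ differs from $s$, with $b(s)=\infty$. The occupied hub of $V_i$ is adjacent to $x(i,y)$ exactly when $b(y)=i$. Occupied connectors have $b(y)>t$. Every edge leaving $V_i$ joins some $x(i,y)$ to $x(t+1,y)$.

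For (a), a path of length at most 3 from the anchor can leave $V_i$ only on its last edge. It then ends at a connector with $b(y)=i$, which is unoccupied.

For (b), note that on the closed side $x(i',y)$ can be occupied only if $y=\bot$ or $b(y)=i'$. This holds for every $i'\in[t+1]$. Take a path of length at most 3 from the block to the outside point. Let $y$ be the key of its first edge leaving $V_i$.

Suppose $b(y)=i$. The vertices outside $V_i$ within distance 2 of $x(t+1,y)$ are among the following:

- the vertices $x(i',y)$ with $i'\in[t]\setminus\{i\}$, and the hubs adjacent to them;
- the two tail vertices indexed by $y_{\le t}$;
- the connectors whose keys begin with $y_{\le t}$.

None of these is occupied, which is a contradiction.

Hence $b(y)\ne i$. Then $x(i,y)$ is unoccupied and has no unit edge to an occupied vertex of $V_i$. Reaching it takes length at least 2, so the path ends at $x(t+1,y)$. This connector is occupied, so $b(y)=t+1$. The last edge exists only if $i\in T_{y_{t+1}}$. □

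Call a spine point *prompt* if its label is written while the spine is being read, in either pass. Otherwise call it *late*.

**Lemma 3.3.** *If $S\le L/4$ and $r$ is large, then with probability at least $14/15$ the output either is not good or has fewer than $L$ late points.*

*Proof.* Fix all randomness except the order of the spine. The indices and labels of the late points are determined by the two memory states reached at the end of the spine, one in each pass. There are at most $2^{2S}$ such pairs of states.

In a good output, the spine points of each cluster lie in a window of seven consecutive positions. There are at most $21^k$ ways to assign windows to labels.

Fix such an assignment and a pair of states that yields at least $L$ late indices. The probability that the first $L$ of these indices all lie in their assigned windows is at most $(7B/(21B-L))^L\le2^{-L}$. A union bound gives $2^{2S}21^k2^{-L}\le1/15$. □

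The *excess* of a set is its number of blue points minus its number of red points. A label is *central* if it is given to a prompt point at a position in $[-3,3]$. Let $D_\sigma$ be the excess of the prompt spine points on side $\sigma$ whose labels are not central.

**Lemma 3.4.** *If the output is good and has fewer than $L$ late points, then $D_{\rm open}>D_{\rm closed}$.*

*Proof.* Delete the late points from their clusters, keeping the same centers. Each cluster originally had excess at most $2L/k$. So any union of clusters now has excess at most $3L$.

Clusters have diameter at most 6. Central clusters therefore lie within the spine. The two sides are at distance 8, so a noncentral cluster that meets one side lies entirely in that side. The remaining spine points have excess at least $B-L$, and hence
$$D_++D_-\ge B-4L.\tag{1}$$

By Claim 3.2(a), each of the $2t$ blocks contains the center of some cluster. Thus at most 15 clusters are centered at connectors. Let $I$ be the union of the sets $T_{y_{t+1}}$ over the closed-side connectors that serve as centers. All these connectors have $y_{t+1}\ne s_{t+1}$, so $|I\cap T|\le15r$.

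Let $K$ be the union of the noncentral clusters that meet the closed side of the main path or a closed-side block indexed by $I$.

Consider a cluster that meets a closed-side block $i\notin I$. By Claim 3.2(b), its center lies in that block. By the same claim, it contains only points of that block and connectors. It is therefore not part of $K$.

It follows that $K$ consists of three kinds of points:

- the closed-side points of the main path with noncentral labels, whose excess is $D_{\rm closed}$ because the two tail positions cancel;
- the entire closed-side blocks $i\in I$, each with excess $-L-1$ if $i\in T$ and $-1$ otherwise;
- at most $L$ red points at connectors.

Thus $D_{\rm closed}-15rL-t-L\le3L$. For large $r$ we have $t\le L$, so $D_{\rm closed}\le B/4+5L$. By (1),
$$D_{\rm open}\ge 3B/4-9L>B/4+5L\ge D_{\rm closed}.\qquad\square$$

### 3.3 The first pass does not reveal the open side

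**Lemma 3.5.** *Fix the algorithm's random bits and the order of the spine. For the two choices of open side, the laws of the memory state after the first pass have total variation distance at most $8(t+1)\sqrt{S/L}$.*

*Proof.* Fix the open side. In hybrid $j$, omit the overwriting in the first $j$ stages. Hybrid 0 is the true distribution. Hybrid $2(t+1)$ does not depend on the open side. It suffices to show that consecutive hybrids give final states at distance at most $2\sqrt{S/L}$.

Let the $j$th stage be $(i,\sigma)$, and compare hybrids $j-1$ and $j$. In both, the earlier stages depend on $s$ only through $s_{<i}$. Condition on $s_{<i}$ and on those stages. The rest of $s$ is still uniform, and the state $F$ after stage $j$ is a function of that stage's entries.

Without overwriting, these entries are independent of each other and of the rest of $s$. Given $s$, overwriting has the same effect as conditioning entry $s_i$ to equal a specified value, either $s$ or $\bot$. In the notation of Fact 2.5, the two laws of $(F,s)$ therefore have distance at most
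$$\mathbb E_s\,[\delta(s_i,s)+\delta(s_i,\bot)]=2\,\mathbb E\,\delta(p,Z_p)\le2\sqrt{S/L}.$$
The equality uses the definition of the entry distribution.

The remainder of the pass applies the same random process to $(F,s)$ in both hybrids, so it cannot increase the distance. □

*Proof of Theorem 1.1.* For large $r$ we have $\sqrt n/\log^2n\le L/k$. By Lemma 3.1 and the integrality of distances, the output is good with probability at least $2/3$.

We may assume $S\le L/4$. By Lemmas 3.3 and 3.4, comparing $D_+$ with $D_-$ identifies the open side with probability at least $3/5$, whichever side is open. This comparison depends only on the random bits, the spine order, and the state after the first pass. Lemma 3.5 then gives $8(t+1)\sqrt{S/L}\ge1/5$. Hence $S=\Omega(L/r^2)=\Omega(\sqrt n/\log^3n)$. □

## 4 A MATCHING TWO-PASS ALGORITHM

We now prove Theorem 1.2. The notation of Section 3 is not used here.

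We run $G=O(1+\varepsilon^{-1}\log\Delta)$ guesses $\tau$ in parallel, including $\tau=0$, so that one of them satisfies $OPT_f\le\tau\le(1+\varepsilon/5)OPT_f$. The target radius is $\rho=4\tau$ in the main algorithm and $\rho=5\tau$ in the polynomial-time variant.

Let $H=\lceil\log_2n\rceil$. Let $M$ be the least power of two that is at least $100k^3|\Gamma|\lceil\log_2(2nG)\rceil$. The *levels* are the integers $j$ with $M^8\le2^j\le2^H$. Set
$$\mu_j=2^j/M^2,\qquad e_j=2^j/M^3.$$

### 4.1 The summary

Algorithm 1 maintains the net $A$ of [3]. For each color and level, it also maintains a list of *pivots*. A pivot $p$ has a *cell* of absorbed points and a set $W(p)\subseteq A$.

**Algorithm 1: The first pass for a guess $\tau$**

For each arriving point $x$:

1. If no point of $A$ is within $2\tau$ of $x$, add $x$ to $A$. Let $A(x)$ be the set of current net points within $4\tau$ of $x$.
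2. Visit the levels $j$ for the color of $x$ in decreasing order. At each level, let $p$ be the earliest pivot within $2\tau$ of $x$, if one exists.
   - If $p$ exists and $A(x)\subseteq W(p)$, *absorb* $x$ into the cell of $p$ and stop processing $x$.
   - Otherwise $x$ *passes* level $j$, and is *selected* with probability $2^{-j}$. If it is selected and $p$ exists, add $A(x)$ to $W(p)$. If it is selected and $p$ does not exist, make $x$ a pivot with $W(x)=A(x)$. In every case, continue to the next level.
3. If $x$ passes all levels, store it as a *singleton*.

Abandon the guess if $|A|>k$, if a list has more than $k$ pivots, or if more than $M2^j$ points of one color pass a level $j$.

The cells and singletons partition $\mathcal X$ into monochromatic *parts*. We store the net points, selected points, and singletons with their stream indices, and we record the level of each selection. The second pass can thus replay the first and recover the part of every point. For each nonempty cell, we also keep its exact size and $M^{10}$ independent uniform samples, using reservoir sampling.

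Every selection creates a new pair $(p,a)$ with $a\in W(p)$, since $A(x)$ is nonempty. So there are at most $k^2$ selections per color and level. The set $U$ of net points and selected points therefore has size less than $M$. A level-$j$ cell has at most $2M2^j$ points, and each color has at most $M^9$ singletons. The total space is $G\cdot M^{O(1)}$.

### 4.2 The linear program and the second pass

Fix $C\subseteq U$ with $|C|\le k$, and let $N(x)=\{c\in C:d(x,c)\le\rho\}$. For a level-$j$ cell $P$ with pivot $p$, and for $Q\subseteq C$, define
$$f_P(Q)=|\{x\in P:N(x)\cap Q\ne\emptyset\}|.$$
Let $\hat f_P(Q)$ be $|P|$ times the corresponding fraction of the sample. Both functions are monotone and submodular. Put
$$\mathrm{Safe}(P)=\{c\in C:d(p,c)\le\rho-2\tau\},$$
$$V(P)=\{c\in C\setminus\mathrm{Safe}(P):\hat f_P(\{c\})\ge4ke_j\}.$$
A safe center is within $\rho$ of every point of $P$. For a singleton $P=\{x\}$, put $\mathrm{Safe}(P)=N(x)$ and $V(P)=\emptyset$.

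The program $\mathrm{LP}(C)$ has variables $z_{P,c}\ge0$ and the following constraints:
$$\sum_{c\in C}z_{P,c}=|P|\qquad\text{for every part }P,\tag{2a}$$
$$\alpha_\ell\sum_Pz_{P,c}\le\sum_{P\text{ of color }\ell}z_{P,c}\le\beta_\ell\sum_Pz_{P,c}\qquad\text{for all }c,\ell,\tag{2b}$$
$$z_{P,c}=0\qquad\text{if }c\notin\mathrm{Safe}(P)\cup V(P),\tag{2c}$$
$$\sum_{c\in Q}(z_{P,c}+4e_j)\le\hat f_P(Q)\qquad\text{for every level-$j$ cell $P$ and }Q\subseteq V(P).\tag{2d}$$

By Hall's theorem, (2d) says that the weighted sample can fractionally supply $z_{P,c}+4e_j$ units to each $c\in V(P)$. The program therefore has a formulation of size $M^{O(1)}$.

**Algorithm 2: Choosing the centers and assigning the points**

1. For each surviving guess, solve $\mathrm{LP}(C)$ for every $C\subseteq U$ with $|C|\le k$. The polynomial-time variant tries only $C=A$. Take a feasible solution $z$ for the smallest possible guess.
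2. Round $z$ to integer *quotas* using Fact 2.3.
3. For each level-$j$ cell $P$, apply Fact 2.4 to $\hat f_P$ and $b_c=z_{P,c}+4e_j$. This gives a distribution on orderings of $V(P)$.
4. In the second pass, recover the part $P$ of each point $x$. If $P$ is a cell, draw a fresh ordering from its distribution. The point *proposes* to the first center of the ordering that lies in $N(x)$, if there is one.
5. Accept the proposal if that center has unused quota for $P$. If no proposal is accepted, assign $x$ to a safe center with unused quota for $P$.

Call the samples *accurate* if $|\hat f_P(Q)-f_P(Q)|\le e_j$ for every surviving guess, every level-$j$ cell $P$, and every $Q\subseteq U$ with $|Q|\le k$. Here $f_P(Q)$ counts the points of $P$ within $\rho$ of $Q$, so it does not depend on $C$.

The sampling coins do not affect the cells or $U$. Moreover, $e_j/|P|\ge1/(2M^4)$. By Hoeffding's inequality and a union bound, accuracy fails with probability at most
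$$2GM^{k+1}\exp(-M^2/2)\le1/100.$$

**Lemma 4.1.** *Suppose the samples are accurate and Step 1 finds a solution. With probability at least $99/100$, Algorithm 2 meets every quota exactly. Its output then has cost at most $\rho$ and violation at most 2.*

*Proof.* Fix a level-$j$ cell $P$ and $c\in V(P)$. Under an ordering $\pi$, exactly $f_P(\pi_c\cup\{c\})-f_P(\pi_c)$ points of $P$ would propose to $c$. By Fact 2.4 and accuracy, the expected number of proposals to $c$ is at least $z_{P,c}+2e_j$.

The proposals are independent. Their number falls below $z_{P,c}+e_j$ with probability at most
$$\exp(-2e_j^2/|P|)\le\exp(-2^j/M^7)\le\exp(-M).$$
There are at most $M$ pairs $(P,c)$, and $e_j\ge1$. So with probability at least $99/100$, every such pair receives enough proposals to fill its quota.

In that event, the number of points of $P$ without an accepted proposal equals the total quota of $\mathrm{Safe}(P)$. Step 5 therefore always finds a safe center. All assignments have length at most $\rho$, and Fact 2.3 bounds the violation. □

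### 4.3 Feasibility of the linear program

The following lemma completes the analysis.

**Lemma 4.2.** *Let $\tau\ge OPT_f$. With probability at least $97/100$ over the selections, the guess survives and there is a set $C$ tried in Step 1 for which $\mathrm{LP}(C)$ is feasible whenever the samples are accurate.*

Fix an optimal clustering, and consider Algorithm 1 without the abandonment rule. Optimal clusters have diameter at most $2\tau$. Hence the net and each pivot list have at most $k$ points.

For a given color and level $j$, there are at most $k^2$ selections. Each passing point is selected with probability $2^{-j}$, so the expected number of passing points is at most $k^22^j$. By Markov's inequality, the guess would be abandoned with probability at most $|\Gamma|Hk^2/M\le1/100$.

For optimal clusters $O,O'$ and a point $a$ of the final net, define
$$Y(O,O')=\{y\in O:d(y,O')\le2\tau\},\qquad Y(O,a)=\{y\in O:d(y,a)\le4\tau\}.$$
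There are at most $2k^2$ such sets, and none depends on the random choices.

Fix one such set $Y$, a color, and a level $j$. Among the points of $Y$ of that color which pass level $j$, the probability that one of the first $2^j/M$ is selected is at most $1/M$. Thus, except with probability $2k^2|\Gamma|H/M\le1/50$, the following holds for all the sets $Y$ and all levels $j$:

> $(*)$ If a point of $Y$ is selected at level $j$, then at least $2^j/M$ points of $Y$ of the same color pass level $j$.

Assume from now on that the guess survives and that $(*)$ holds.

**Choosing the centers.** Let $a(O)$ be a net point within $2\tau$ of the first point of $O$, present just after that point's net update. Then $a(O)\in A(x)$ for every $x\in O$.

- In the main algorithm, let $c(O)$ be a selected point of $O$, of any color and level, if one exists. Otherwise let $c(O)=a(O)$. Let $C$ be the set of these centers.
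- In the polynomial-time variant, let $c(O)$ be a net point within $2\tau$ of the optimal center of $O$. Let $C=A$.

Define $\psi(x)=c(O)$ for $x\in O$. In both cases $\psi$ is fair and has cost at most $\rho$.

For a fixed color, write $c\to_jc'$ if at least $2^j/M$ points $y$ of that color pass level $j$ and satisfy $\psi(y)=c$ and $c'\in N(y)$. These are points that could be moved from $c$ to $c'$.

**Claim 4.3.** *Let $P$ be a level-$j$ cell with pivot $p$. Then $\psi(p)\in\mathrm{Safe}(P)$. For each $x\in P$, there is a path of at most two arcs $\to_j$, for the color of $P$, from $\psi(p)$ to $\psi(x)$.*

*Proof.* Let $p\in O$ and $x\in O'$. The pivot $p$ was selected at level $j$, and it belongs to $Y(O,O')$.

In the polynomial-time variant, each optimal cluster is within $3\tau$ of its chosen center. So $\psi(p)$ is safe, and all of $Y(O,O')$ is within $5\tau$ of $c(O')$. Property $(*)$ gives $c(O)\to_jc(O')$.

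Now consider the main algorithm. Since $O$ contains a selected point, $c(O)\in O$. Thus $d(p,c(O))\le2\tau$, and $\psi(p)$ is safe. If $O'$ also contains a selected point, then $c(O')\in O'$. All of $Y(O,O')$ is then within $4\tau$ of $c(O')$, and $(*)$ gives $c(O)\to_jc(O')$.

Otherwise $c(O')=a(O')$. Call this point $a$. When $x$ was absorbed, we had $a\in A(x)\subseteq W(p)$. Hence some point $y$ of this color, selected at level $j$, satisfies $d(y,p)\le2\tau$ and $d(y,a)\le4\tau$. Let $O''$ be the optimal cluster of $y$.

The cluster $O''$ contains a selected point, and $p\in Y(O,O'')$. The preceding argument gives $c(O)\to_jc(O'')$. Since $y\in Y(O'',a)$, property $(*)$ also gives $c(O'')\to_ja$. □

*Proof of Lemma 4.2.* We modify $\psi$ so that every cell has slack, while preserving the number of points of each color at each center. Each color is handled separately.

For every level-$j$ cell $P$ and every pair $b,c\in C$, let
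$$P_{b,c}=\{x\in P:\psi(x)=b,\ c\in N(x)\}.$$
Mark $\min\{\mu_j,|P_{b,c}|\}$ points of this set as *spare*. A point may be marked for several pairs. Each level has at most $k$ cells, so fewer than $2k^3\mu_j$ spare points lie in cells of level at most $j$.

Process the spare points in increasing order of level. Let $x$ be a spare point in a level-$j$ cell with pivot $p$. Move $x$ to $\psi(p)$. Then, for each arc $c\to_jc'$ on the path from Claim 4.3, move one of the points witnessing that arc from $c$ to $c'$. Choose a point that is not spare and has not been moved before. These moves restore all the counts.

A suitable point always exists. The arc has at least $2^j/M=M\mu_j$ witnesses, all in singletons or in cells below level $j$. Fewer than $2k^3\mu_j$ of them are spare, and fewer than $4k^3\mu_j$ have already been used. Since $M>6k^3$, one remains.

The resulting assignment $\psi'$ is fair and has cost at most $\rho$. Let $z_{P,c}$ be the number of points of $P$ that it assigns to $c$. Constraints (2a) and (2b) hold, as does (2c) for singletons.

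Let $P$ be a level-$j$ cell, and let $Q\subseteq C\setminus\mathrm{Safe}(P)$ receive at least one point of $P$. Say $\psi'(x)=c\in Q$ with $x\in P$. Spare points go to safe centers, so $x$ is not spare. Since $x\in P_{\psi(x),c}$, this set contains at least $\mu_j$ spare points. All of them are counted by $f_P(Q)$, and none is assigned to $Q$. With accurate samples,
$$\hat f_P(Q)\ge\sum_{c\in Q}z_{P,c}+\mu_j-e_j\ge\sum_{c\in Q}z_{P,c}+4ke_j.$$

Taking $Q=\{c\}$ proves (2c). The same inequality proves (2d) whenever $Q$ receives a point of $P$. If a nonempty $Q\subseteq V(P)$ receives none, then $\hat f_P(Q)\ge4ke_j$ by the definition of $V(P)$, and (2d) holds again. □

*Proof of Theorem 1.2.* Apply Lemma 4.2 to the guess with $OPT_f\le\tau\le(1+\varepsilon/5)OPT_f$. Except with probability $4/100$, the samples are accurate and Step 1 chooses this guess or a smaller one. By Lemma 4.1, with overall probability at least $95/100$, the output has violation at most 2 and ratio at most $4+\varepsilon$, or $5+\varepsilon$ in the variant.

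The main algorithm solves at most $GM^k$ linear programs of polynomial size, one at a time. The variant solves at most $G$. All other steps take polynomial time, and the space remains as claimed. □

## 5 CONCLUSION

For randomized two-pass algorithms with constant additive violation and $\mathrm{poly}(k,|\Gamma|,\varepsilon^{-1},\log n,\log\Delta)$ space, the approximation threshold of fair $k$-center in general metrics is 4. The ratio $7+\varepsilon$ of [3] can thus be improved, but not to the offline ratio 3. Two questions remain open: whether $4+\varepsilon$ is achievable in this space in polynomial time, and what the optimal ratio is for deterministic algorithms.
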